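# On the Performance of Static Belief Propagation Schedules for Erasure Channels and Tree-like Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under flooding belief propagation (BP), the bit error rate (BER) of a long regular LDPC code decays double-exponentially in the number of iterations. This paper asks how much faster it can decay under another schedule. We consider static schedules, which are fixed before transmission, and assume that either the channel is the binary erasure channel or the computation graphs are tree-like. For every Tanner graph, we show that passing $\chi$ check-to-variable messages per information bit leaves an information BER of at least $\frac12\exp(-a2^{\chi})$, where $a$ depends only on the channel. The bound is sharp: at every rate below capacity, the least cost of reaching BER $P$ is $\log_2\log_2(1/P)+O(1)$ messages per information bit. If variable degrees are at most $J$, the base 2 drops to a generalized Fibonacci constant. For $(J,K)$-regular codes with $3\le J<K$ and a fixed update order, we also determine the best decay rate of row-layered decoding, and that of column-layered decoding when $J$ divides $K$. The best asymptotic speedup over flooding is always above two for rows and below two for columns.

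## I. Introduction

A high-throughput receiver can afford only a few message updates per bit, so it is important to know how much reliability each update can provide. For flooding BP the answer is known. Lentmaier et al. [1] showed that, below threshold and while the computation graphs are tree-like, a regular low-density parity-check (LDPC) code of variable degree $J\ge3$ has BER at most $\exp(-\Omega((J-1)^l))$ after $l$ iterations. Peng et al. [2] proved a lower bound with the same base $J-1$ for small $l$. Their tool is the minimum Hamming weight of a tree codeword whose root equals one.

Practical decoders, however, usually process the checks one at a time (row-layered decoding [3]) or the variables one at a time (column-layered, or shuffled, decoding [4]). Both are commonly credited with halving the number of iterations. Sharon, Litsyn and Goldberger [5] support this factor by an analysis near the threshold, and Sharon, Presman and Litsyn [6] obtain larger factors with generalized schedules. Yin et al. [7] measure complexity by the number of messages passed, and Chang et al. [8] search numerically for good static schedules under that measure.

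We ask how fast the minimum weight studied in [2] can grow when both the graph and the schedule may be chosen freely. Bounds based on the size of the decoding neighborhood, such as those of Sahai and Grover [9], do not answer this question, because one serial pass can make a decision depend on the whole received word.

Two achievability results are close to ours. Wang and Duursma [10] reach error probability $P$ with $O(\log\log(1/P))$ operations per bit using pruned polar codes. Jiang, Mitzenmacher and Thaler [11, Appendix B], following Vöcking's work on load balancing [12], found a generalized Fibonacci rate for peeling a random hypergraph one subtable at a time. Their process is essentially row-layered erasure decoding in one particular order. Our main concern is the converse, over all graphs and orders.

### A. Our Contributions

All results concern static schedules. The BER lower bounds assume that the channel is the binary erasure channel (BEC), in which case arbitrary cycles are allowed, or that the computation graphs are tree-like, in which case any symmetric channel is allowed.

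First, we show that each check-to-variable message per information bit can at most double the geometric mean of the minimum weights over an information set. This gives a closed-form BER lower bound for every Tanner graph and every static schedule (Theorem 1).

Second, we show that the bound is attained, up to $O(1)$ messages per information bit, at every rate below capacity (Theorem 2). The construction has growing variable degrees, which Theorem 1 shows to be necessary.

Third, for $(J,K)$-regular codes with $3\le J<K$, we find the best base that can replace $J-1$ under layered decoding in a fixed order (Theorem 3). For rows, no graph or order beats the Fibonacci rate. For columns, the base is at most the root of $\Lambda=J-2+(J-1)\Lambda^{-(1-J/K)}$, and this value is approached when $J$ divides $K$.

### B. Paper Organization

Section II defines schedules and tree weights. Section III proves the general lower bound and its tightness. Section IV treats layered decoding of regular codes. Section V gives numerical values, and Section VI concludes. The combinatorial lemmas are proved in the appendices.

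## II. Preliminaries

### A. Codes and Channels

Let $G$ be a Tanner graph without parallel edges, with $N$ variable nodes and $M$ check nodes. We write $\mathcal N(\cdot)$ for neighborhoods. The graph is $(J,K)$-regular if all variable degrees are $J$ and all check degrees are $K$.

A nonempty set $I$ of variable nodes is *free* if every assignment of bits to $I$ extends to a codeword. Thus free sets are the subsets of information sets, and they can carry the information bits.

The channel is binary-input, memoryless and output-symmetric, with capacity $C\in(0,1)$. By symmetry, we assume that the all-zero codeword is sent. Let $\lambda_v$ be the channel log-likelihood ratio (LLR) at node $v$, and put
$$a=\max\{1,\,-\ln \mathbb E\,e^{-|\lambda_v|}\}<\infty .$$

### B. BP Decoding and Schedules

The decoder stores check-to-variable messages $B_{c\to v}$, initially zero. Updating the edge $(c,v)$ means
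$$B_{c\to v}\leftarrow 2\tanh^{-1}\prod_{u\in\mathcal N(c)\setminus v}\tanh\frac{B_{u\to c}}2,\qquad B_{u\to c}=\lambda_u+\sum_{c'\in\mathcal N(u)\setminus c}B_{c'\to u}.$$
The output at $v$ is $B_v=\lambda_v+\sum_c B_{c\to v}$. Let $P_v$ be the error probability of the decision by its sign, with ties broken by a fair coin. We write $P_e(I)$ for the average of $P_v$ over $I$, and $\overline P_e$ for the average over all variable nodes.

**Definition 1 (static schedule).** A static schedule is a finite sequence of sets of edges that does not depend on the channel output. In each step, the edges of one set are updated simultaneously. The *cost* $T$ is the total number of edge updates.

Flooding updates all edges in every step. A *row-layered* iteration visits the checks in a fixed order and updates all edges of the visited check. A *column-layered* iteration does the same with the variable nodes. The same order is used in every iteration.

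**Definition 2 (computation graph).** The computation graph of a message or output is the rooted tree obtained by unrolling the updates that produced it. A message that has never been updated contributes no nodes. The computation graph is *tree-like* if no variable node of $G$ occurs in it twice.

Our lower bounds use the following condition on a node $v$.

**Condition (A).** The channel is a BEC, or the computation graph of $B_v$ is tree-like.

We need some standard facts [13, Chapter 4]. Under (A), the distribution of $B_v$ is symmetric, so
$$P_v=\mathbb E\,\frac1{1+e^{|B_v|}}. \tag{1}$$
For tree-like computation graphs, the Bhattacharyya parameter $Z(B)=\mathbb E e^{-B/2}$ is multiplicative at variable nodes and subadditive at check nodes. It does not increase when the computation graph is enlarged, and it satisfies $P_v\le Z(B_v)\le2\sqrt{P_v}$.

### C. Tree Weights

**Definition 3 (tree weight).** Attach to each edge a number $x_{c\to v}$, initially zero, and run the schedule with the rule
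$$x_{c\to v}\leftarrow\min_{u\in\mathcal N(c)\setminus v}\Big(1+\sum_{c'\in\mathcal N(u)\setminus c}x_{c'\to u}\Big), \tag{2}$$
where $\min\emptyset=\infty$. The tree weight of $v$ is $w_v=1+\sum_c x_{c\to v}$.

In the tree-like case, $w_v$ is the minimum weight of the root-constrained tree code, as in [2].

Suppose that all variable degrees are at most $J$, where $J\ge3$. Give each variable node $J$ *registers*: one register $y_{c\to v}=1+(J-2)x_{c\to v}$ for each incident edge, with any remaining registers fixed at 1. Let $q_{u\to c}$ be the sum of the $J-1$ registers of $u$ other than $y_{c\to u}$. All registers start at 1, and (2) becomes
$$y_{c\to v}\leftarrow\min_{u\in\mathcal N(c)\setminus v}q_{u\to c},\qquad w_v=\frac{(\text{sum of the registers of }v)-2}{J-2}. \tag{3}$$
For flooding on a regular graph, every register equals $(J-1)^l$ after $l$ iterations. This recovers the weight $(J(J-1)^l-2)/(J-2)$ of [2].

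Finally, let $\varphi_J\in(1,2)$ be the solution of
$$\varphi^{-1}+\varphi^{-2}+\dots+\varphi^{-(J-1)}=1 .$$
Thus $\varphi_3$ is the golden ratio, and $\varphi_J$ increases to 2.

## III. Performance Bounds for Arbitrary Static Schedules

### A. Main Result

**Theorem 1.** *Consider any Tanner graph and any static schedule of cost $T$. Let $I$ be a free set of size $k$ whose nodes satisfy (A). Then*
$$P_e(I)\ge\frac12\exp\big(-a\,2^{T/k}\big). \tag{4}$$
*If all variable degrees are at most $J$, where $J\ge3$, then also*
$$P_e(I)\ge\frac12\exp\Big(-\frac{aJ}{J-2}\,\varphi_J^{\,T/k}\Big). \tag{5}$$

The proof uses two lemmas. The first adapts [2, Theorem 1] to the weights of Definition 3.

**Lemma 1.** *If $v$ satisfies (A), then $P_v\ge\frac12e^{-aw_v}$.*

*Proof.* We may assume that $w_v<\infty$. The magnitude of a check output is at most that of each input, in particular the input that attains the minimum in (2). By induction over the schedule, every message of finite weight therefore satisfies
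$$|B_{c\to v}|\le\sum_u n_u|\lambda_u|$$
for some nonnegative integers $n_u$ with sum $x_{c\to v}$. These integers are deterministic because the schedule is static. The same bound holds for $B_v$, with $\sum_u n_u=w_v$. By (1), independence and Jensen's inequality,
$$P_v\ge\tfrac12\,\mathbb E e^{-|B_v|}\ge\tfrac12\prod_u\mathbb E e^{-n_u|\lambda_u|}\ge\tfrac12\big(\mathbb E e^{-|\lambda_v|}\big)^{w_v}\ge\tfrac12e^{-aw_v}.\qquad\blacksquare$$

**Lemma 2.** *For any Tanner graph and any static schedule of cost $T$, there are numbers $h_v\in\{0,1,\dots,\infty\}$ such that:*

1. *$\sum_{v\in I}h_v\le T$ for every free set $I$;*
2. *$w_v\le2^{h_v}$ for every $v$;*
3. *$w_v\le\frac J{J-2}\varphi_J^{h_v}$ for every $v$, if all variable degrees are at most $J$, where $J\ge3$.*

The proof is in Appendix A. A single update can increase a weight by an arbitrarily large factor, but only if all other neighbors of the check already have large weight. The receiving bit is then a linear combination of bits that are already reliable. We therefore track the rank of the set of reliable bits at each level of reliability.

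*Proof of Theorem 1.* For $A\ge1$ and $\beta>1$, the function $f(h)=\exp(-A\beta^h)$ is decreasing and convex on $h\ge0$. Take $(A,\beta)=(a,2)$ for (4), and $(A,\beta)=(aJ/(J-2),\varphi_J)$ for (5). Lemmas 1 and 2 give
$$P_e(I)\ge\frac1{2k}\sum_{v\in I}f(h_v)\ge\frac12f(T/k).\qquad\blacksquare$$

**Remark.** On the BEC, erasing the at most $w_v$ nodes with $n_u>0$ forces $B_v=0$. Hence a static schedule that recovers $k$ information bits from every pattern of fewer than $d$ erasures has
$$T\ge k\log_2d .$$
The schedule must be static for this to hold, since the adaptive peeling decoder needs at most one check-to-variable message per variable node.

### B. Tightness of the Lower Bound

Fix the channel and a rate $R\in(0,C)$. Let $\chi(P)$ be the infimum of $T/k$ over all Tanner graphs, static schedules and free sets $I$ such that $k=|I|\ge RN$, condition (A) holds on $I$, and $P_e(I)\le P$. No bound is placed on the degrees or the length.

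**Theorem 2.** *As $P\to0$,*
$$\chi(P)=\log_2\log_2\frac1P+O(1),$$
*where the implied constant depends only on the channel and on $R$.*

The construction places Elias's iterated product [14] on top of a capacity-approaching LDPC code. The components of the product are single parity checks, as in [15].

*Proof.* The lower bound follows from (4).

For the upper bound, fix $R'\in(R,C)$. Choose an integer $D$ so large that $(R'-\delta)e^{-2/D}\ge R$, where $\delta=1/(4D)$.

Kudekar, Richardson and Urbanke [16] proved that there is a spatially coupled LDPC ensemble, with bounded degrees and design rate at least $R'$, whose density-evolution error probability under flooding tends to zero. For a fixed number of iterations, a long random graph from this ensemble is tree-like around all but a vanishing fraction of its nodes. We delete the vanishing fraction of checks that have parallel edges.

By Markov's inequality and $Z(B_v)\le2\sqrt{P_v}$, we obtain a graph $G_0$ of rate at least $R'$ and a flooding schedule such that all but a fraction $\delta$ of the outputs are tree-like and have $Z\le\delta$. Remove the exceptional nodes from an information set. This leaves a free set $I_0$ containing at least a fraction $R'-\delta$ of the variable nodes.

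Given $G_t$, $I_t$ and a schedule, put $D_t=D2^t$ and proceed as follows.

- Form $G_{t+1}$ from $D_t+1$ disjoint copies of $G_t$ by adding, for each $v\in I_t$, one check joining all copies of $v$.
- Let $I_{t+1}$ consist of the first $D_t$ copies of $I_t$.
- Run the old schedule in every copy. Then update, in one step, the edges from the new checks to $I_{t+1}$.

The set $I_{t+1}$ is free: assign the required parities to the last copy of $I_t$, and extend to a codeword within each copy. The outputs on $I_{t+1}$ are tree-like, since each combines tree-like outputs from disjoint copies. Since $\prod_t(1+1/D_t)\le e^{2/D}$, every $I_t$ contains at least a fraction $R$ of the variable nodes.

Let $z_t$ be the largest Bhattacharyya parameter of an output on $I_t$. Then $z_{t+1}\le D_tz_t^2$, that is,
$$2D_{t+1}z_{t+1}\le(2D_tz_t)^2.$$
Since $2D_0z_0\le\frac12$, we get $P_e(I_t)\le z_t\le2^{-2^t}$.

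The cost per information bit satisfies $\chi_{t+1}=(1+1/D_t)\chi_t+1$. This first gives $\chi_t\le e^{2/D}(\chi_0+t)$, and then
$$\chi_t=\chi_0+t+\sum_{s<t}\frac{\chi_s}{D2^s}=t+O(1).$$
Taking $t=\lceil\log_2\log_2(1/P)\rceil$ completes the proof. $\blacksquare$

## IV. Performance Bounds for Layered Decoding of Regular LDPC Codes

### A. Main Result

In this section $3\le J<K$, and $R=1-J/K$ is the design rate. Put $\Lambda_{\rm row}=\varphi_J^{\,J}$, and let $\Lambda_{\rm col}$ be the unique positive solution of
$$\Lambda=J-2+(J-1)\Lambda^{-R}. \tag{6}$$
We write $\Lambda_*$ for $\Lambda_{\rm row}$ or $\Lambda_{\rm col}$, according to the type of decoder.

**Theorem 3.** *Consider $l\ge1$ iterations of row-layered or column-layered decoding in a fixed order.*

*(i) Let $\Lambda>\Lambda_*$. There are $A_1,A_2>0$, depending only on $J$, $K$, $\Lambda$ and the channel, such that*
$$\overline P_e\ge A_1\exp(-A_2\Lambda^l)$$
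*for every $(J,K)$-regular graph, every order, and every $l$ for which all nodes satisfy (A).*

*(ii) Suppose that flooding density evolution for the $(J,K)$-regular ensemble converges to zero error. For rows, let $\Lambda=\Lambda_{\rm row}$. For columns, assume that $J$ divides $K$, and let $1<\Lambda<\Lambda_{\rm col}$. Then there are $A_3>0$ and $l_0$ such that, for each $l\ge l_0$, some $(J,K)$-regular graph and order have tree-like computation graphs and satisfy*
$$P_v\le\exp(-A_3\Lambda^l)\quad\text{for all }v.$$

We need two facts about the recursion (3).

**Lemma 3.** *Let $\Lambda>\Lambda_*$. There are $\alpha,A>0$, depending only on $J$, $K$ and $\Lambda$, such that for every $(J,K)$-regular graph, every order and every $l\ge1$, at least $\alpha N$ variable nodes have $w_v\le A\Lambda^l$.*

**Lemma 4.** *Let $\Lambda$ be as in Theorem 3(ii), with $J$ dividing $K$ in the column case. There are a $(J,K)$-regular graph and an order such that, after any number $t\ge0$ of iterations, every variable node has a register of value at least $\Lambda^{t-1}$.*

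Lemma 3 is proved in Appendix B. The idea is that a check can give only a limited total advantage to its neighbors, and there are fewer checks than variables. Lemma 4 is proved in Appendix C.

*Proof of Theorem 3.* Part (i) follows from Lemmas 1 and 3, with $A_1=\alpha/2$ and $A_2=aA$.

For (ii), take the graph of Lemma 4 as a base graph. Like every finite graph, it has finite covers of arbitrarily large girth. Order the nodes of a cover according to their images in the base graph. Nodes with the same image have no common neighbor, so they can be processed in one step. The registers therefore evolve as in the base graph, and the depth of the computation graphs is bounded in terms of $l$ and the base graph. For large enough girth, all computation graphs are tree-like.

Put $\zeta_{c\to v}=(K-1)^{1/(J-2)}Z(B_{c\to v})$. The rules for $Z$ show that each update satisfies
$$\zeta_{c\to v}\le\max_{u\in\mathcal N(c)\setminus v}\ \prod_{c'\in\mathcal N(u)\setminus c}\zeta_{c'\to u}. \tag{7}$$
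Choose $l_0$ so that $\zeta\le\frac12$ after $l_0$ flooding iterations on a tree. A layered iteration updates every edge. By induction, the computation graph of a message after $l_0$ layered iterations therefore contains the one after $l_0$ flooding iterations. Hence all $\zeta_{c\to v}\le\frac12$ at that time.

Comparing (7) with (3), after $l_0+t$ iterations we have $\zeta_{c\to v}\le2^{-y_{c\to v}}$, where $y_{c\to v}$ is the register after $t$ iterations. Lemma 4 now gives
$$P_v\le\prod_{c\in\mathcal N(v)}\zeta_{c\to v}\le2^{-\Lambda^{l-l_0-1}}.\qquad\blacksquare$$

### B. Comparison with Flooding

A schedule with base $\Lambda$ has asymptotic speedup $\log\Lambda/\log(J-1)$ over flooding. For all $3\le J<K$,
$$J-1<\Lambda_{\rm col}<2J-3<(J-1)^2<\Lambda_{\rm row}.$$
The first two inequalities follow from (6), and the third from $(J-2)^2>0$. The last is checked directly for $J=3,4$. From then on, increasing $J$ by one multiplies $(J-1)^2$ by at most $16/9$, and $\Lambda_{\rm row}$ by more than $\varphi_4>16/9$.

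Thus the best speedup is above two for rows and below two for columns. As $J\to\infty$, the former grows like $J/\log_2J$, while the latter tends to one.

Theorem 3 also shows that the base in (5) cannot be replaced by a smaller number depending only on $J$. On a full information set, row-layered decoding has $T/k\le Jl/R$ and achieves BER $\exp(-\Omega(\varphi_J^{Jl}))$. The rate $R$ can be made arbitrarily close to one by taking $K$ large and the channel good enough.

## V. Numerical Values

The table evaluates the optimal bases of Theorem 3 at design rate $1/2$. Speedups over flooding are in parentheses.

| $(J,K)$ | Flooding | Column-layered | Row-layered |
|---|---|---|---|
| $(3,6)$ | 2 | 2.31 (1.21) | 4.24 (2.08) |
| $(4,8)$ | 3 | 3.58 (1.16) | 11.44 (2.22) |
| $(6,12)$ | 5 | 6.04 (1.12) | 57.73 (2.52) |

These values describe the limit of small BER on a fixed channel. They do not conflict with the factor of two in [5], which concerns channels near the threshold.

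## VI. Conclusion

For static BP schedules on the BEC, or with tree-like computation graphs, each doubling of $\log(1/P)$ costs asymptotically one check-to-variable message per information bit. This cost is achievable at every rate below capacity. For regular codes, the best row-layered decoders have a strictly larger decay base than any column-layered decoder.

Three cases remain open. We have not bounded the BER on non-erasure channels when the computation graphs contain repeated nodes. We have not shown that $\Lambda_{\rm col}$ can be approached when $J$ does not divide $K$. Finally, for arbitrary static schedules on $(J,K)$-regular graphs, our results only place the best base per $JN$ updates between $\varphi_J^{J}$ and $\varphi_J^{J/R}$.

## Appendix A: Proof of Lemma 2

Split each step of the schedule into single writes, in any order. Each write stores the value computed from the state at the start of its step.

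Give every variable node a *height* $h_v$, initially zero. When the edge $(c,v)$ is written, put
$$m=\min_{u\in\mathcal N(c)\setminus v}h_u,\qquad H=\max\{h_v,m\},\qquad h_v\leftarrow H+1 .$$
Heights never decrease. Similar labels appear in Alekseev's bound for selection networks [17, Section 5.3.4]. Here we control them by the rank function of the code.

*Part 1.* Let $r(S)$ be the rank of the columns of a generator matrix indexed by $S$. Put
$$S_j=\{v:h_v\ge j\},\qquad \Phi=\sum_{j\ge1}r(S_j).$$
Initially $\Phi=0$. A write on $(c,v)$ adds $v$ to the sets $S_j$ with $h_v<j\le H+1$, where $h_v$ is the old height.

If $j\le m$, then $S_j$ already contains $\mathcal N(c)\setminus v$. By the parity check $c$, the column of $v$ is the sum of these columns, so $r(S_j)$ does not change. The only other affected index is $j=H+1$, if $H$ is finite, and there the rank increases by at most one. Hence $\Phi\le T$ at the end.

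The columns of a free set $I$ are independent, so
$$\sum_{v\in I}h_v=\sum_{j\ge1}|S_j\cap I|\le\Phi\le T.$$

*Part 2.* We show that $w_v\le2^{h_v}$ holds for all $v$ throughout. It holds initially. For every $u\in\mathcal N(c)\setminus v$, the value written to $x_{c\to v}$ is at most the weight $w_u$ at the start of the step. It is therefore at most $2^m$. The new weight of $v$ is at most $2^H+2^m\le2^{H+1}$.

*Part 3.* Write $\varphi=\varphi_J$ and $s_j=\sum_{i=1}^j\varphi^{-i}$. Then $s_0=0$, $s_{J-1}=1$ and $1+s_{j-1}=\varphi s_j$. We maintain the following invariant for $1\le j\le J-1$:
$$\text{any } j \text{ registers of } v \text{ have sum at most } (J-1)\varphi^{h_v}s_j. \tag{8}$$
It holds initially, because $s_j/j\ge s_{J-1}/(J-1)$.

By (3) and the case $j=J-1$ of (8), the value written to $y_{c\to v}$ is at most $(J-1)\varphi^m$. Any $j$ registers of $v$ that include the new one therefore have sum at most
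$$(J-1)\varphi^H(1+s_{j-1})=(J-1)\varphi^{H+1}s_j .$$
All other sums are unchanged, so (8) is preserved.

Averaging (8) over the subsets of size $J-1$ shows that all $J$ registers have sum at most $J\varphi^{h_v}$. The claim follows from (3). $\blacksquare$

## Appendix B: Proof of Lemma 3

By (3), $w_v$ is at most the sum of the registers of $v$, so it suffices to bound that sum.

### A. Row-layered Decoding

Put $\psi=\Lambda^{1/J}>\varphi_J$ and $\theta=\sum_{i=1}^{J-1}\psi^{-i}<1$.

For an edge $(c,v)$, let $y^{(t)}_{c\to v}$ and $q^{(t)}_{v\to c}$ be the values received and sent by $v$ when $c$ is visited in iteration $t+1$. Define
$$Y(c,v)=\sum_{t=0}^{l-1}\Lambda^{-t}y^{(t)}_{c\to v},\qquad Q(c,v)=\sum_{t=0}^{l-1}\Lambda^{-t}q^{(t)}_{v\to c}.$$
By (3), $Y(c,v)\le Q(c,u)$ for all $u\in\mathcal N(c)\setminus v$.

For each check $c$, mark one neighbor that minimizes $Q(c,\cdot)$. At least $N-M=RN$ variable nodes receive no mark. Every unmarked node $v$ satisfies
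$$Y(c,v)\le Q(c,v)\quad\text{for all }c\in\mathcal N(v). \tag{9}$$

Fix such a node. Let $y_1,\dots,y_{Jl}$ be the values it receives, in order of time, and put $y_n=1$ for $n\le0$. At its $n$th visit it sends $y_{n-1}+\dots+y_{n-J+1}$. Multiply (9) for its $j$th check by $\psi^{-j}$, and sum over $j=1,\dots,J$. This gives
$$S:=\sum_{n=1}^{Jl}\psi^{-n}y_n\le\sum_{i=1}^{J-1}\sum_{n=1}^{Jl}\psi^{-n}y_{n-i}\le\theta S+(J-1)\theta .$$
Hence $S\le J/(1-\theta)$. The final registers of $v$ are the last $J$ of the values $y_n$, so their sum is at most $\Lambda^lS$. The lemma holds with $\alpha=R$ and $A=J/(1-\theta)$.

### B. Column-layered Decoding

The function $g(\delta)=1/(1+\Lambda^{1-\delta})$ is increasing and convex on $[0,1]$. By (6), the condition $\Lambda>\Lambda_{\rm col}$ is equivalent to $(J-1)g(0)+g(J/K)<1$. We can therefore fix $\rho\in(J/K,1)$ with
$$\theta:=(J-1)g(0)+g(\rho)<1 .$$

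Now let $y^{(t)}_{c\to v}$ denote the register after $t$ iterations, and define
$$Y(c,v)=\max_{0\le t\le l}\Lambda^{-t}y^{(t)}_{c\to v},\qquad \Sigma_v=\sum_{c\in\mathcal N(v)}Y(c,v),$$
$$L(c,v)=\max\Big\{1,\ \frac{\Sigma_v-Y(c,v)}\Lambda\Big\}.$$
Suppose that $u,v\in\mathcal N(c)$ and $u$ precedes $v$. In iteration $t$, node $u$ uses the registers of $v$ from iteration $t-1$, while $v$ uses those of $u$ from iteration $t$. Since the terms with $t=0$ equal 1, (3) gives
$$Y(c,u)\le L(c,v),\qquad Y(c,v)\le\Lambda L(c,u). \tag{10}$$

Let $\delta(c,v)$ be $\log_\Lambda\big(Y(c,v)/L(c,v)\big)$, clipped to the interval $[0,1]$. We claim that
$$\sum_{v\in\mathcal N(c)}\delta(c,v)\le1\quad\text{for every check }c. \tag{11}$$
List the neighbors with $\delta(c,v)>0$ in schedule order as $v_1,\dots,v_p$. The claim is clear if $p\le1$. Otherwise, (10) gives $Y(c,v_i)\le L(c,v_{i+1})$ for $i<p$, and $Y(c,v_p)\le\Lambda L(c,v_1)$. Multiplying these inequalities gives $\prod_iY(c,v_i)/L(c,v_i)\le\Lambda$, which proves (11).

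By (11), the sum of $\delta$ over all edges is at most $M=NJ/K$. Hence at least $\big(1-\frac J{K\rho}\big)N$ variable nodes satisfy $\sum_c\delta(c,v)\le\rho$.

Fix such a node. On each of its edges $\delta=\delta(c,v)<1$, so
$$Y(c,v)\le\Lambda^\delta L(c,v)\le\Lambda+\Lambda^{\delta-1}\big(\Sigma_v-Y(c,v)\big).$$
Rearranging gives $Y(c,v)\le\Lambda+g(\delta)\Sigma_v$. By convexity,
$$g(\delta)\le g(0)+\frac\delta\rho\big(g(\rho)-g(0)\big),$$
so $\sum_cg(\delta(c,v))\le\theta$. Summing over $c$ yields $\Sigma_v\le J\Lambda+\theta\Sigma_v$.

The final registers of $v$ have sum at most $\Lambda^l\Sigma_v$. The lemma holds with $\alpha=1-J/(K\rho)$ and $A=J\Lambda/(1-\theta)$. $\blacksquare$

## Appendix C: Proof of Lemma 4

### A. Row-layered Decoding

Take the complete bipartite graph with $J$ checks and $K$ variable nodes. All variable nodes receive the same sequence of values,
$$y_n=y_{n-1}+\dots+y_{n-J+1},\qquad y_n=1\ \text{ for } n\le0 .$$
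This is the Fibonacci-type recursion that also appears in [11]. By induction $y_n\ge\varphi_J^n$, so $y_{Jt}\ge\Lambda_{\rm row}^t$.

### B. Column-layered Decoding

Write $K=mJ$, so that $R=1-1/m$. Increasing $\Lambda$ if necessary, assume that $J-1<\Lambda<\Lambda_{\rm col}$. Define $\xi_0>0$ by $\Lambda^{1-\xi_0}=J-1$. By (6),
$$\Lambda^{1/m-\xi_0}=(J-1)\Lambda^{-R}>\Lambda-J+2>1 .$$
Choose a rational $\xi$ slightly larger than $\xi_0$, and put $\beta=\Lambda^{1/m-\xi}$. Then $0<\xi<1/m$, $\beta>1$, and
$$J-2+\beta\ge\Lambda,\qquad J-1\ge\Lambda^{1-\xi}. \tag{12}$$

*The graph.* Let $\Gamma$ be the finite subgroup of $\mathbb R/\mathbb Z$ generated by $\xi$ and $1/m$, and let $\Gamma_0$ be the subgroup generated by $1/m$. The variable nodes are the pairs $(s,i)$ with $s\in\Gamma$ and $1\le i\le J-1$. The checks are the pairs $(X,i)$ with $X\in\Gamma/\Gamma_0$ and $1\le i\le J-1$. The check $(X,i)$ has

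- an *ordinary* edge to $(s,i')$ for every $s\in X$ and every $i'$;
- a *special* edge to $(s+\xi,i)$ for every $s\in X$.

There are no parallel edges, since $\xi\notin\Gamma_0$. Each check has degree $m(J-1)+m=K$. Each variable node has $J-1$ ordinary edges and one special edge.

*The order.* Represent $s$ in $[0,1)$, and order the variable nodes by $s$, breaking ties arbitrarily. Assign the time $s+t-1$ to the update of $(s,i)$ in iteration $t$. Regard the initialization as iteration $0$.

*The growth.* We claim that an update at time $\tau$ leaves every ordinary register of the node at least $\Lambda^\tau/\beta$, and its special register at least $\Lambda^\tau$. This holds for the initialization, where $\tau<0$.

Consider an update at time $\tau$, and assume the claim for all earlier updates. Let $u$ be another variable node, whose next update has time $\tau'\ge\tau$. Its last update had time $\tau'-1$. By (12), it sends at least $\Lambda^{\tau'}/\beta$ on an ordinary edge, and at least $\Lambda^{\tau'-\xi}/\beta$ on its special edge.

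- If the edge being updated is ordinary, the other ordinary neighbors of its check have $\tau'\ge\tau$, and the special neighbors have $\tau'\ge\tau+\xi$. All of them send at least $\Lambda^\tau/\beta$.
- If the edge is special, the ordinary neighbors have $\tau'\ge\tau+1/m-\xi$, and the other special neighbors have $\tau'\ge\tau+1/m$. All of them send at least $\Lambda^{\tau+1/m-\xi}/\beta=\Lambda^\tau$.

This proves the claim. After $t$ iterations, every special register is therefore at least $\Lambda^{t-1}$. $\blacksquare$
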